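\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{\bf Optimal Constants for the Analytic Permutation Test\\ via Fisher's Exact Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic permutation test of Kashlak, Myroshnychenko and Spektor replaces resampling by a tail bound derived from Kahane--Khintchine inequalities for signs that sum to zero. We find the best constants in such inequalities for every balanced sample size. They are the moments of the hypergeometric law underlying Fisher's exact test. This holds for all even moments of univariate data, for even moments of order at least $q$ in commutative $L^q$ spaces, and for all even trace moments of matrices and operators. It also holds for all even moments of the Schatten norms with $1\le q\le2$. The resulting p-value bounds exceed the worst-case p-value by a factor $O(\sqrt n)$ at every positive value of Fisher's statistic, and in the far tail they are exponentially smaller than any sub-Gaussian moment generating function bound can give. The other finite Schatten norms are treated up to a factor $2^{1/q}$. The same proof determines the best constant in the non-commutative Khintchine inequality of even order for each fixed number of independent signs. We also apply the results to synchronized $k$-sample tests.
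\end{abstract}

\section{Introduction}

Fisher's exact test is the two sample permutation test for a binary response. Its null distribution is hypergeometric, so nothing needs to be simulated. When the responses are curves or covariance operators, the permutation distribution depends on the whole data set, and each draw from it may cost a singular value decomposition. It is then useful to have a bound on the p-value that depends on the data only through the observed statistic and a measure of scale.

\citet{KMS} gave bounds of this kind in their Theorems~2.1--2.3, for real data and for data in commutative and non-commutative $L^q$ spaces. For two samples of size $m=n/2$, the permuted statistic is $T=\norm{\sum_i\veps_iX_i}$ with random signs satisfying $\sum_i\veps_i=0$. The bounds take the form $\exp(-t^2/c\mathcal S^2)$, where $\mathcal S$ is the norm of a square function of the data. Outside the real line, the constant $c$ is not determined. The value $c=64$ is suggested on the strength of a conjecture, and power is recovered by fitting a beta distribution to a few simulated permutations.

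In this article, we identify the data that make the moments of $T$ largest. They are binary, with half of the observations equal to some $A$ and half equal to $-A$. In particular, for self-adjoint matrices of any dimension and every integer $p\ge1$, we prove that
\begin{equation}\label{eq:intro}
\E\tr\Big(\sum_{i=1}^n\veps_iX_i\Big)^{2p}
\le n^pM_p\,\tr\Big(\sum_{i=1}^nX_i^2\Big)^{p},
\qquad
M_p=\binom nm^{-1}\sum_{j=0}^m\binom mj^2\Big(\frac{2j-m}{m}\Big)^{2p},
\end{equation}
with equality for binary data. Thus the moments of Fisher's statistic can be used to bound p-values for functional and operator responses.

Earlier work mostly compares such sums with a Gaussian variable. For real coefficients, \citet{SPEKTOR} obtained the constant $(2p)!/p!$ in place of $n^pM_p$. The preprint of \citet{HS} states a formula for the best constant. For fixed $p$, however, that formula grows like $\sqrt n$ (see their Proposition~4.1), so it cannot be optimal for large $n$. \citet{IX} found the sharp lower bound for the first moment by harmonic analysis on the set of balanced signs. \citet{BARBER} proved a sub-Gaussian bound for weighted sums of bounded exchangeable variables, with variance inflated by $1+O(n^{-1}\log n)$. \citet{LK} lowered this factor to $1+3/(2n)+O(n^{-2})$ by showing that the moment generating function is maximized by coefficients taking two values. They point out that this reduction has no immediate matrix analogue. Concentration inequalities for permuted matrix sums appear in \citet{MJCFT} and \citet{CB}. These last four papers allow more general designs than ours. Hypergeometric laws are also known to be extremal when the range and mean of a population are fixed \citep{KEMPERMAN,GW}. Here we fix only the variance.

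For independent signs and real coefficients, the counterpart of \eqref{eq:intro} is classical: equal coefficients maximize the even moments \citep{EFRON,EATON}. For independent signs and matrix coefficients, \citet{BUCHHOLZ} showed that $(2p-1)!!$ is the best constant valid for all $n$. Our method gives the best constant for each $n$ in that setting too.

Section~\ref{sec:two} states the two sample results and Section~\ref{sec:k} treats $k$ samples. Section~\ref{sec:example} gives a numerical comparison, and Section~\ref{sec:disc} describes what remains open. The underlying inequalities are developed in Appendix~\ref{app:ineq}, and the theorems are proved in Appendix~\ref{app:proofs}.

\section{Two sample testing}\label{sec:two}

Let $n=2m\ge4$. The observations $X_1,\dots,X_n$ are fixed, not all zero, and centred so that $\sum_iX_i=0$. Let $\veps$ be uniform on $\{\veps\in\{\pm1\}^n:\sum_i\veps_i=0\}$, and set
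\[
Y=\frac1n\sum_{i=1}^n\veps_iX_i,\qquad
\sigma=\Big(\frac1n\sum_{i=1}^nX_i^2\Big)^{1/2}.
\]
Then $2Y$ is the difference of the two sample means after a random permutation. The scale $\sigma$ is a number, a function or a positive semi-definite matrix, according to the type of data. Centring leaves $Y$ unchanged and can only decrease $\sigma^2$, so it costs no generality.

The reference variable is
\[
R=\frac{2J-m}{m},\qquad \Prob(J=j)=\binom mj^2\Big/\binom nm,\quad j=0,\dots,m.
\]
It is the correlation coefficient of a random $2\times2$ table with all margins equal to $m$, and $M_p=\E R^{2p}$. The letter $p$ always denotes an integer. For $r>0$, define
\[
\Psi(r)=\inf_{p\ge0}M_p\,r^{-2p},\qquad \Psi_q(r)=\inf_{p\ge q/2}M_p\,r^{-2p}.
\]
These functions do not depend on the data. Closed form bounds for them are given in Section~\ref{sec:psi}.

\subsection{Univariate data}

\begin{theorem}[Univariate Data]\label{thm:real}
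Let $X_1,\dots,X_n\in\mathbb R$. For every $p\ge1$,
\[
\E Y^{2p}\le M_p\,\sigma^{2p}.
\]
Consequently, $\E e^{\lambda Y}\le\E e^{\lambda\sigma R}$ for all real $\lambda$, and $\Prob(|Y|\ge r\sigma)\le\Psi(r)$.
\end{theorem}

\subsection{Commutative $L^q$ Spaces}

For vectors and curves, $\sigma$ is the pointwise standard deviation of the pooled sample.

\begin{theorem}[Commutative $L^q$ Spaces]\label{thm:comm}
Let $1\le q<\infty$, and let $X_1,\dots,X_n$ be real valued functions in $L^q(\nu)$ for some measure $\nu$. For every $p\ge q/2$,
\[
\E\norm{Y}_{L^q}^{2p}\le M_p\norm{\sigma}_{L^q}^{2p}.
\]
Consequently, $\Prob(\norm Y_{L^q}\ge r\norm\sigma_{L^q})\le\Psi_q(r)$. If $q\le2$, this probability is at most $\Psi(r)$.
\end{theorem}

\subsection{Non-Commutative $L^q$ Spaces}

We write $\norm\cdot_{S^q}$ for the $q$-Schatten norm, so that $q=1,2,\infty$ give the trace, Hilbert--Schmidt and operator norms. The following is our main result.

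\begin{theorem}[Non-Commutative $L^q$ Spaces]\label{thm:nc}
Let $X_1,\dots,X_n$ be self-adjoint $d\times d$ matrices, and let $p\ge1$.
\begin{enumerate}
\item $\norm{\E Y^{2p}}_{S^\infty}\le M_p\norm\sigma_{S^\infty}^{2p}$.
\item If $q=2p$ or $1\le q\le2$, then $\E\norm Y_{S^q}^{2p}\le M_p\norm\sigma_{S^q}^{2p}$.
\item If $2<q<2p$, then $\E\norm Y_{S^q}^{2p}\le M_p\big(2^{1/q}\norm\sigma_{S^q}\big)^{2p}$.
\end{enumerate}
Parts (b) and (c) also hold for self-adjoint operators of class $S^q$ on a separable Hilbert space.
\end{theorem}

\begin{corollary}\label{cor:tails}
For self-adjoint matrices, $\E\tr e^{\lambda Y}\le\E\tr e^{\lambda R\sigma}$ for all real $\lambda$. For self-adjoint matrices, and for self-adjoint operators for which the norms of $\sigma$ below are finite,
\begin{align*}
\Prob\big(\norm Y_{S^q}\ge r\norm\sigma_{S^q}\big)&\le\Psi(r), &&1\le q\le2,\\
\Prob\big(\norm Y_{S^q}\ge 2^{1/q}r\norm\sigma_{S^q}\big)&\le\Psi_q(r), &&2<q<\infty,\\
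\Prob\big(\norm Y_{S^\infty}\ge r\norm\sigma_{S^\infty}\big)&\le\frac{\norm\sigma_{S^2}^2}{\norm\sigma_{S^\infty}^2}\,\Psi(r).
\end{align*}
\end{corollary}

\begin{remark}[On optimal constants]
Let $\eta$ be a fixed balanced sign vector and take $X_i=\eta_iA$. Then $\sigma=|A|$, and $Y$ has the law of $RA$. The moment inequalities in Theorems~\ref{thm:real}, \ref{thm:comm} and~\ref{thm:nc}(a,b) become equalities, as do both exponential inequalities. Hence they are optimal for every $n$, every admissible $p$ and $q$, and every dimension.
\end{remark}

\begin{remark}[Rectangular matrices]
Apply Theorem~\ref{thm:nc} to the dilations $\left(\begin{smallmatrix}0&X_i\\X_i^*&0\end{smallmatrix}\right)$, which repeat each nonzero singular value of $Y$ twice. Parts (b) and (c) then hold for arbitrary matrices, with $\norm\sigma_{S^q}^q$ replaced by the average of $\tr(n^{-1}\sum_iX_iX_i^*)^{q/2}$ and $\tr(n^{-1}\sum_iX_i^*X_i)^{q/2}$.
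\end{remark}

In a paired design, labels are exchanged within pairs and the signs are independent. The analogous result sharpens the inequality of \citet{BUCHHOLZ} for every fixed number of terms.

\begin{theorem}[Independent Signs]\label{thm:iid}
Let $n\ge2$ be any integer, let $\veps_1,\dots,\veps_n$ be independent Rademacher variables, and do not assume that the data are centred. Theorems~\ref{thm:real}--\ref{thm:nc} and Corollary~\ref{cor:tails} hold with $R$ replaced by $n^{-1}\sum_i\veps_i$. In particular, for self-adjoint matrices,
\[
\E\tr\Big(\sum_{i=1}^n\veps_iX_i\Big)^{2p}\le
\E\Big(\frac{\veps_1+\dots+\veps_n}{\sqrt n}\Big)^{2p}\,\tr\Big(\sum_{i=1}^nX_i^2\Big)^p,
\]
with equality when $X_1=\dots=X_n$.
\end{theorem}

\subsection{Explicit p-value Bounds}\label{sec:psi}

We return to balanced signs. For $0\le x<1$, let
\[
\Lambda(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)\ \ge\ \frac{x^2}2+\frac{x^4}{12}.
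\]

\begin{proposition}\label{prop:psi}
Let $r>0$.
\begin{enumerate}
\item $M_p\le(2p-1)!!\,(n-1)^{-p}$ for $p\ge1$, and $\Psi(r)\le2\exp\{-(n-1)r^2/2\}$.
\item If $(n-1)r^2\ge2q+4$, then $\Psi_q(r)=\Psi(r)$.
\item If $r\le1$, then $\Psi(r)\le2\exp\{-(n+2)\Lambda(nr/(n+2))\}$.
\item If $r$ is a possible value of $R$, then $\Psi(r)\le\sqrt{3m+1}\;\Prob(|R|=r)$.
\end{enumerate}
\end{proposition}

Part (a) can be compared directly with Theorem~2.3 of \citet{KMS}. Put $T=n\norm Y_{S^q}$ and $\mathcal S=\sqrt n\norm\sigma_{S^q}$. For $q\le2$, we obtain $\Prob(T\ge t)\le2\exp(-t^2/c\mathcal S^2)$ with $c=2n/(n-1)$. A prefactor above one is needed because $T$ can be positive for every permutation.

Parts (c) and (d) go beyond sub-Gaussian behaviour. A sub-Gaussian variance proxy for $Y/\sigma$ is at least its variance $1/(n-1)$, so the exponent in (a) is the best that such a proxy can give. For fixed $r\in(0,1)$, part (c) is smaller by a factor of at least $\exp\{nr^4/12-O(1)\}$. Part (d) shows that little more is possible. In any of the above $L^q$ or $S^q$ spaces with $1\le q\le2$, and at each positive value $r$ of $R$,
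\begin{equation}\label{eq:sandwich}
\Prob(|R|\ge r)\ \le\ \sup_{X_1,\dots,X_n}\Prob\big(\norm Y\ge r\norm\sigma\big)\ \le\ \sqrt{3m+1}\;\Prob(|R|=r).
\end{equation}
The left side is the two-sided p-value of Fisher's exact test. The same holds in commutative $L^q$ with $2<q<\infty$ once $(n-1)r^2\ge2q+4$.

\section{k sample testing}\label{sec:k}

Consider $k$ samples of size $m$ in a real Hilbert space. For each pair $a<b$, concatenate samples $a$ and $b$ and subtract their pooled mean, obtaining $X^{ab}_1,\dots,X^{ab}_n$. The synchronized test of \citet[Section~3.2]{KMS} uses one balanced sign vector for all pairs. Its permuted statistic and our measure of scale are
\[
T^2=\sum_{a<b}\Big\|\sum_{i=1}^n\veps_iX_i^{ab}\Big\|^2,\qquad
\mathcal V=\sum_{a<b}\sum_{i=1}^n\norm{X_i^{ab}}^2.
\]

\begin{theorem}[Synchronized Test]\label{thm:k}
Suppose that $\mathcal V>0$. Then $\E T^{2p}\le M_p(n\mathcal V)^p$ for every $p\ge1$, and for $t>0$,
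\[
\Prob(T\ge t)\le\Psi\Big(\frac t{\sqrt{n\mathcal V}}\Big)\le2\exp\Big\{-\frac{(n-1)t^2}{2n\mathcal V}\Big\}.
\]
\end{theorem}

\begin{remark}
The scale $\mathcal V$ is the trace of the Gram matrix of the stacked data, whereas Theorem~3.1 of \citet{KMS} is stated with its Hilbert--Schmidt norm. The trace cannot be avoided. Integrating a bound $\Prob(T>t)\le C\exp(-t^2/v)$ gives $Cv\ge\E T^2=n\mathcal V/(n-1)$.
\end{remark}

\section{A Numerical Example}\label{sec:example}

Take $m=50$ and an observed ratio $|Y|/\sigma=0.8$. Doubling the one-sided bound in Theorem~2.1 of \citet{KMS} gives $2\exp\{-(n-1)r^2/4\}\approx2.6\times10^{-7}$. The sub-Gaussian bound with the exact variance gives $3.5\times10^{-14}$. The upper bound in \eqref{eq:sandwich} gives $1.1\times10^{-15}$, and it applies unchanged to covariance operators in the trace norm. Binary data have a p-value of about $9\times10^{-17}$ at this ratio.

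\section{Discussion}\label{sec:disc}

For balanced samples, one hypergeometric law supplies the optimal constants for scalars, curves and operators. Three restrictions remain.

First, the moments have even order, and the comparison does not extend to all real orders above two. For $n=6$ and data $(2,2,-1,-1,-1,-1)$, we have $\E|Y/\sigma|^3=\sqrt2/10$, which exceeds $\E|R|^3=2/15$.

Second, we have not found the best constant in Theorem~\ref{thm:nc}(c). The factor $2^{1/q}$ cannot simply be deleted. Let $e_0,\dots,e_n$ be orthonormal, let $u_i=e_i-n^{-1}\sum_{j\ge1}e_j$, and take $X_i=e_0u_i^*+u_ie_0^*$. Then $\norm Y_{S^q}=2^{1/q}n^{-1/2}$ for every $\veps$, and $\norm\sigma_{S^q}\to1$ for $q>2$. Since $M_2\le3/(n-1)^2$ and $2^{8/5}>3$, the inequality without the factor fails for $p=2$, $q=5/2$ and large $n$.

Third, we do not determine the optimal constants for unequal sample sizes. In that case the recurrence \eqref{eq:rec} below has an extra diagonal term, which our argument does not handle.

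\appendix

\section{Inequalities}\label{app:ineq}

Balanced and independent signs are treated together. The set $\Omega$ is either the \emph{slice} of balanced sign vectors, with $n=2m\ge4$, or the \emph{cube} $\{\pm1\}^n$, with $n\ge2$. It carries the uniform distribution, and on the slice the data are centred. Put $\rho(\veps,\eta)=n^{-1}\sum_i\veps_i\eta_i$. In both cases, $R$ has the law of $\rho(\veps,\eta)$ for any fixed $\eta\in\Omega$, and $M_p=\E R^{2p}$.

We use the fact that multiplication by $Y$ raises or lowers polynomial degree by one. This is the familiar splitting into creation and annihilation operators; see \citet{BKNPW} for its use in matrix concentration. The two parts are not bounded separately here. They are estimated together, with weights chosen as in a Schur test so that every step is an equality for binary data.

\subsection{Harmonic Analysis on the Slice and the Cube}

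We recall standard facts about the Johnson and Hamming schemes \citep{DELSARTE,BI}. The recurrences can be found in \citet[Sections~9.5 and~9.11]{KLS}. There is an orthogonal decomposition $L^2(\Omega)=V_0\oplus\dots\oplus V_L$, where $V_0$ consists of the constants. With $d_l=\dim V_l$, the projection onto $V_l$ is
\[
(\Pi_lf)(\veps)=\E_\eta\big[d_lQ_l(\rho(\veps,\eta))f(\eta)\big].
\]
The $Q_l$ are real polynomials with $Q_0=1$ and $Q_l(1)=1$, and the variables $\sqrt{d_l}\,Q_l(R)$ are orthonormal. For $x$ in the support of $R$,
\begin{equation}\label{eq:rec}
xQ_l(x)=\beta_lQ_{l+1}(x)+\gamma_lQ_{l-1}(x),\qquad0\le l\le L.
\end{equation}
Terms with a level index outside $\{0,\dots,L\}$ are always read as zero. On the slice, $L=m$ and $Q_l(1-2j/m)={}_3F_2(-l,l-n-1,-j;-m,-m;1)$ is a Hahn polynomial, with
\[
d_l=\binom nl-\binom n{l-1},\qquad
\beta_l=\frac{(m-l)(2m-l+1)}{m(2m-2l+1)},\qquad
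\gamma_l=\frac{l(m-l+1)}{m(2m-2l+1)}.
\]
On the cube, $L=n$ and $Q_l$ is a Krawtchouk polynomial, with $d_l=\binom nl$, $\beta_l=1-l/n$ and $\gamma_l=l/n$. In both cases $L\ge2$ and $\gamma_0=\beta_L=0$, all other coefficients are positive, and
\begin{equation}\label{eq:coef}
\beta_l+\gamma_l=1,\qquad d_l\beta_l=d_{l+1}\gamma_{l+1},\qquad\gamma_2\ge\gamma_1.
\end{equation}

Let $\mathcal H$ be a Hilbert space. The projections $\Pi_l$ act on functions $f:\Omega\to\mathcal H$, for which we write $\norm f^2=\E\norm{f(\veps)}_{\mathcal H}^2$. We say that $f$ has \emph{level} $l$ if $\Pi_lf=f$.

\begin{lemma}\label{lem:proj}
For $f:\Omega\to\mathcal H$ and $0\le l\le L$,
\[
\frac1n\sum_{i=1}^n\norm{\Pi_l(\veps_if)}^2=\beta_{l-1}\norm{\Pi_{l-1}f}^2+\gamma_{l+1}\norm{\Pi_{l+1}f}^2.
\]
In particular, multiplication by $\veps_i$ maps each level into the sum of the adjacent levels.
\end{lemma}
\begin{proof}
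The operator $n^{-1}\sum_i\veps_i\Pi_l\veps_i$ has kernel $d_l\,\rho\,Q_l(\rho)$. By \eqref{eq:rec} and \eqref{eq:coef}, this equals $\beta_{l-1}d_{l-1}Q_{l-1}(\rho)+\gamma_{l+1}d_{l+1}Q_{l+1}(\rho)$. The operator is therefore $\beta_{l-1}\Pi_{l-1}+\gamma_{l+1}\Pi_{l+1}$. Evaluate its quadratic form at $f$.
\end{proof}

Our weights are built from the numbers $a_k(l)=\E[R^kQ_l(R)]$. We have $a_{2p}(0)=M_p$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:a}
a_0(l)=\mathbf 1[l=0],\qquad a_{k+1}(l)=\beta_la_k(l+1)+\gamma_la_k(l-1),\qquad0\le l\le L.
\end{equation}

\begin{lemma}\label{lem:a}
The numbers $a_k(l)$ have the following properties.
\begin{enumerate}
\item $a_k(l)>0$ if $0\le l\le\min(k,L)$ and $k-l$ is even. Otherwise $a_k(l)=0$.
\item $a_k(l)\ge a_k(l+2)$ for all $l\ge0$.
\item $a_{2p-2}(2)\ge M_p/2$ for all $p\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:a} by induction on $k$. Part (b) is clear if $k=0$ or $l+2>L$. Suppose that it holds for $k$, and let $l+2\le L$. The averages in \eqref{eq:a} then satisfy
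\[
a_{k+1}(l)\ge a_k(l+1)\ge a_{k+1}(l+2),
\]
where $\gamma_0=0$ is used when $l=0$.

For (c), the recurrence gives $Q_2(x)=(x^2-\gamma_1)/\beta_1$, so
\[
\frac{a_{2p-2}(2)}{M_p}=\frac1{\beta_1}\Big(1-\gamma_1\frac{M_{p-1}}{M_p}\Big).
\]
This ratio is nondecreasing in $p$, because $M_p^2\le M_{p-1}M_{p+1}$. By \eqref{eq:a}, $a_2(2)=\gamma_1\gamma_2$ and $M_2=\gamma_1(\gamma_1+\beta_1\gamma_2)$. At $p=2$ the ratio is thus $\gamma_2/(\gamma_1+\beta_1\gamma_2)$, which is at least $1/2$ by \eqref{eq:coef}.
\end{proof}

\subsection{A Khintchine-type Inequality for Operators}

Let $Z_1,\dots,Z_n$ be bounded self-adjoint operators on $\mathcal H$. Set
\[
W(\veps)=\frac1n\sum_i\veps_iZ_i,\qquad\tau=\Big(\frac1n\sum_iZ_i^2\Big)^{1/2}.
\]
These operators act pointwise on functions $\Omega\to\mathcal H$. The $Z_i$ and $\tau$ preserve levels. The operator $W$ is self-adjoint and, by Lemma~\ref{lem:proj}, connects only adjacent levels.

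\begin{lemma}\label{lem:step}
Let $h_l$ have level $l$ for $0\le l\le L$, and let $c_0\ge c_1\ge\dots\ge c_L=0$. Put $\lambda_l=c_l-c_{l+1}+c_{l+2}-\cdots$. Then $\lambda_l\ge0$, and
\[
2\sum_{l=0}^{L-1}c_l\re\ip{h_{l+1}}{Wh_l}
\le\sum_{l=0}^L(\gamma_lc_{l-1}+\beta_lc_l)\norm{h_l}^2
-\sum_{l=0}^L\lambda_l\big(\norm{h_l}^2-\norm{\tau h_l}^2\big).
\]
\end{lemma}
\begin{proof}
The monotonicity of $(c_l)$ gives $\lambda_l\ge0$. Write $w_l=\re\ip{h_{l+1}}{Wh_l}$, with $w_{-1}=w_L=0$. Fix $l$ and let $f=h_{l-1}+h_{l+1}$. Since $Z_ih_l$ has level $l$,
\begin{align*}
2(w_{l-1}+w_l)=2\re\ip f{Wh_l}
&=\frac2n\sum_i\re\ip{\Pi_l(\veps_if)}{Z_ih_l}\\
&\le\frac1n\sum_i\big(\norm{\Pi_l(\veps_if)}^2+\norm{Z_ih_l}^2\big)\\
&=\beta_{l-1}\norm{h_{l-1}}^2+\gamma_{l+1}\norm{h_{l+1}}^2+\norm{\tau h_l}^2,
\end{align*}
by Lemma~\ref{lem:proj}. Multiply by $\lambda_l$ and sum over $l$. On the left, the coefficient of $2w_l$ is $\lambda_l+\lambda_{l+1}=c_l$. On the right, the coefficient of $\norm{h_l}^2$ is
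\[
\gamma_l\lambda_{l-1}+\beta_l\lambda_{l+1}=\gamma_lc_{l-1}+\beta_lc_l-\lambda_l.
\]
This identity also holds at $l=0$ and $l=L$, because $\gamma_0=\beta_L=0$.
\end{proof}

\begin{theorem}\label{thm:core}
Let $p\ge2$ and $v\in\mathcal H$, and define $v_k(\veps)=W(\veps)^kv$. Suppose that
\begin{equation}\label{eq:hyp}
\norm{\tau\Pi_lv_k}\le\norm{\Pi_lv_k}\qquad\text{for }0\le k\le p\text{ and }0\le l\le L.
\end{equation}
Then
\[
\norm{v_p}^2\le M_p\Big\{\norm v^2-\frac{\norm{v_1}^2-\norm{\tau v_1}^2}{2\gamma_1}\Big\}\le M_p\norm v^2.
\]
\end{theorem}
\begin{proof}
The function $v_0$ has level zero and $W$ connects only adjacent levels. By Lemma~\ref{lem:a}(a), $\Pi_lv_k=0$ whenever $a_k(l)=0$. For $0\le k\le p$, define
\[
N_k=\sum_{l:\,a_k(l)>0}\frac{a_{2p-k}(l)}{a_k(l)}\norm{\Pi_lv_k}^2.
\]
Then $N_0=M_p\norm v^2$ and $N_p=\norm{v_p}^2$. We show that $N_k$ is nonincreasing.

Fix $0\le k<p$ and put $j=2p-k-1$. The supports of $a_k$ and $a_{k+1}$ are disjoint by parity. Define $h_l=\Pi_lv_k/a_k(l)$ on the first support, $h_l=\Pi_lv_{k+1}/a_{k+1}(l)$ on the second, and $h_l=0$ elsewhere. Thus $v_k=\sum_la_k(l)h_l$ and $v_{k+1}=\sum_la_{k+1}(l)h_l$, while
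\[
N_k=\sum_la_k(l)a_{j+1}(l)\norm{h_l}^2,\qquad
N_{k+1}=\sum_la_{k+1}(l)a_j(l)\norm{h_l}^2.
\]
Let $u=\sum_la_j(l)h_l$. Distinct levels are orthogonal, so
\[
N_{k+1}=\ip u{v_{k+1}}=\re\ip u{Wv_k}=\sum_{l=0}^{L-1}c_l\re\ip{h_{l+1}}{Wh_l},
\]
where
\[
c_l=a_k(l)a_j(l+1)+a_k(l+1)a_j(l).
\]
We have $c_L=0$, and Lemma~\ref{lem:a}(b) gives
\[
c_{l+1}=a_k(l+2)a_j(l+1)+a_k(l+1)a_j(l+2)\le c_l\qquad(l\ge0).
\]
Moreover, by \eqref{eq:a},
\[
\gamma_lc_{l-1}+\beta_lc_l=a_k(l)a_{j+1}(l)+a_{k+1}(l)a_j(l).
\]
Lemma~\ref{lem:step} therefore yields $2N_{k+1}\le N_k+N_{k+1}-D_k$, that is,
\[
N_{k+1}\le N_k-D_k,\qquad D_k=\sum_l\lambda_l\big(\norm{h_l}^2-\norm{\tau h_l}^2\big).
\]
Every term of $D_k$ is nonnegative by \eqref{eq:hyp}. Hence $N_p\le N_0-D_1$.

When $k=1$, the only nonzero value of $a_k$ is $a_1(1)=\gamma_1$. Then $c_l=0$ for $l\ge2$, so $\lambda_1=c_1=\gamma_1a_{2p-2}(2)$, and $h_1=v_1/\gamma_1$. Keeping only the term $l=1$ and using Lemma~\ref{lem:a}(c), we get
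\[
D_1\ge\frac{a_{2p-2}(2)}{\gamma_1}\big(\norm{v_1}^2-\norm{\tau v_1}^2\big)
\ge\frac{M_p}{2\gamma_1}\big(\norm{v_1}^2-\norm{\tau v_1}^2\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Trace Inequalities}

Now let the $X_i$ be self-adjoint $d\times d$ matrices, and write $\Phi(A)=n^{-1}\sum_iX_iAX_i$. The map $\Phi$ preserves positive semi-definiteness, $\Phi(I)=\sigma^2$, and $\tr[A\Phi(B)]=\tr[\Phi(A)B]$. We also have
\begin{equation}\label{eq:second}
\E[YAY]=\gamma_1\Phi(A),\qquad\gamma_1=M_1.
\end{equation}
On the cube this is immediate, with $\gamma_1=1/n$. On the slice it follows from $\sum_iX_i=0$ and $\E\veps_i\veps_j=-1/(n-1)$ for $i\ne j$, with $\gamma_1=1/(n-1)$.

Theorem~\ref{thm:core} gives a trace inequality with an extra weight $\sigma^2$. The first order condition at an extremal data set will then remove this weight.

\begin{lemma}\label{lem:weighted}
For $p\ge2$,
\[
2\,\E\tr[\sigma^2Y^{2p}]\le M_p\big\{\tr\sigma^{2p+2}+\tr[\sigma^2\Phi(\sigma^{2p-2})]\big\}.
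\]
\end{lemma}
\begin{proof}
The kernel of $\sigma$ is the common kernel of the $X_i$. By restricting to its orthogonal complement, we may assume that $\sigma$ is invertible. Let $\mathcal H$ be the space of matrices with the Hilbert--Schmidt inner product, and put
\[
Z_i(B)=X_iB\sigma^{-1},\qquad v=\sigma^{p+1}.
\]
Each $Z_i$ is self-adjoint, being a product of commuting self-adjoint left and right multiplications. We have $\tau(B)=\sigma B\sigma^{-1}$ and $v_k=Y^k\sigma^{p+1-k}$.

To check \eqref{eq:hyp}, fix $k\le p$, $l$ and $\veps$. Then $(\Pi_lv_k)(\veps)=B\sigma^b$, where $b=p+1-k\ge1$ and $B=(\Pi_lY^k)(\veps)$. The matrix $B$ is self-adjoint because $\Pi_l$ has a real kernel. In an eigenbasis of $\sigma$ with eigenvalues $s_x$,
\[
\norm{B\sigma^b}_{S^2}^2-\norm{\sigma B\sigma^{b-1}}_{S^2}^2
=\frac12\sum_{x,y}|B_{xy}|^2(s_x^2-s_y^2)(s_x^{2b-2}-s_y^{2b-2})\ge0.
\]
Averaging over $\veps$ proves \eqref{eq:hyp}. Finally, $\norm v^2=\tr\sigma^{2p+2}$ and $\norm{v_p}^2=\E\tr[\sigma^2Y^{2p}]$, while \eqref{eq:second} gives
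\[
\norm{v_1}^2=\gamma_1\tr\sigma^{2p+2},\qquad
\norm{\tau v_1}^2=\gamma_1\tr[\sigma^2\Phi(\sigma^{2p-2})].
\]
Substitute these four expressions into Theorem~\ref{thm:core}.
\end{proof}

\begin{lemma}\label{lem:foc}
Fix $d$ and $2<q\le2p$. Let $\mu$ be the maximum of $\E\norm Y_{S^q}^{2p}$ over self-adjoint $d\times d$ data with $\norm\sigma_{S^q}=1$, centred in the case of the slice. At a maximizer, every self-adjoint matrix $A$ satisfies
\[
2\,\E\Big[\norm Y_{S^q}^{2p-q}\tr(A|Y|^q)\Big]=\mu\big\{\tr[A\sigma^q]+\tr[A\Phi(\sigma^{q-2})]\big\}.
\]
\end{lemma}
\begin{proof}
A maximizer exists by compactness. Perturb it to $X_i(s)=X_i+s(AX_i+X_iA)$, which preserves self-adjointness and centring. At $s=0$, the derivative of $Y$ is $AY+YA$, and that of $\sigma^2$ is $A\sigma^2+\sigma^2A+2\Phi(A)$. For a $C^1$ function $g$ and a smooth self-adjoint path $B(s)$, the derivative of $\tr g(B)$ is $\tr[g'(B)B']$. Taking $g(x)=|x|^q$ and $g(x)=|x|^{q/2}$ gives, at $s=0$,
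\[
\frac d{ds}\tr|Y|^q=2q\tr(A|Y|^q),\qquad
\frac d{ds}\tr\sigma^q=q\big\{\tr[A\sigma^q]+\tr[A\Phi(\sigma^{q-2})]\big\}.
\]
By homogeneity, $\E(\tr|Y|^q)^{2p/q}-\mu(\tr\sigma^q)^{2p/q}$ is nonpositive for every $s$, and it vanishes at $s=0$. Its derivative there is zero, which is the claim.
\end{proof}

\section{Proofs of main theorems}\label{app:proofs}

We begin with the operator bound, since it contains the univariate case. Throughout, tail bounds follow from moment bounds by Markov's inequality. The term $p=0$ in $\Psi$ is the trivial bound~$1$.

\begin{proof}[Proof of Theorem~\ref{thm:nc}(a)]
The case $p=1$ follows from \eqref{eq:second}. For $p\ge2$, rescale so that $\norm\sigma_{S^\infty}=1$, and take $\mathcal H=\mathbb C^d$ and $Z_i=X_i$. Then $\tau=\sigma$ is a contraction, so \eqref{eq:hyp} holds for every $v$. Theorem~\ref{thm:core} gives $0\le\ip v{\E Y^{2p}v}\le M_p\norm v^2$.
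\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
The moment bound is the case $d=1$ of Theorem~\ref{thm:nc}(a). Both $Y$ and $R$ are bounded and symmetric, so their moment generating functions can be compared term by term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Rescale so that $\sigma^q\,d\nu$ is a probability measure. The function $Y$ vanishes wherever $\sigma$ does. Since $2p/q\ge1$, Jensen's inequality and the pointwise use of Theorem~\ref{thm:real} give
\[
\E\norm Y_{L^q}^{2p}
=\E\Big(\int_{\sigma>0}|Y/\sigma|^q\,\sigma^q\,d\nu\Big)^{2p/q}
\le\int_{\sigma>0}\E(Y/\sigma)^{2p}\,\sigma^q\,d\nu\le M_p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}(b,c)]
First let $1\le q\le2$. As in Lemma~\ref{lem:weighted}, we may assume that $\sigma$ is invertible, and we rescale so that $\tr\sigma^q=1$. Define $q'$ by $1/q=1/2+1/q'$. H\"older's inequality for Schatten norms gives
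\[
\norm Y_{S^q}\le\norm{Y\sigma^{q/2-1}}_{S^2}\norm{\sigma^{1-q/2}}_{S^{q'}}=\norm{Y\sigma^{q/2-1}}_{S^2}.
\]
Regard the matrices $X_i\sigma^{q/2-1}$ as real Euclidean vectors. They are centred if the $X_i$ are, and their mean squared length is $\tr\sigma^q=1$. Theorem~\ref{thm:comm} for $L^2$ now gives $\E\norm Y_{S^q}^{2p}\le M_p$.

Next let $q=2p$ with $p\ge2$. Take a maximizer as in Lemma~\ref{lem:foc} and choose $A=\sigma^2$. Together with Lemma~\ref{lem:weighted}, this gives
\[
\mu K=2\,\E\tr[\sigma^2Y^{2p}]\le M_pK,\qquad
K=\tr\sigma^{2p+2}+\tr[\sigma^2\Phi(\sigma^{2p-2})].
\]
Since $K>0$, we conclude that $\mu\le M_p$. This proves (b).

For (c), put $\theta=q/(2p)\in(0,1)$ and again take a maximizer. Choose $A=uu^*$, where $u$ is a unit eigenvector of $\sigma$ for its largest eigenvalue. The term $\tr[A\Phi(\sigma^{q-2})]$ in Lemma~\ref{lem:foc} is nonnegative. Jensen's inequality for the spectral measure gives $\ip u{|Y|^qu}^{1/\theta}\le\ip u{Y^{2p}u}$. By H\"older's inequality and part (a),
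\begin{align*}
\mu\norm\sigma_{S^\infty}^q
&\le2\,\E\Big[\norm Y_{S^q}^{2p-q}\ip u{|Y|^qu}\Big]\\
&\le2\mu^{1-\theta}\ip u{\E Y^{2p}u}^\theta
\le2\mu^{1-\theta}M_p^\theta\norm\sigma_{S^\infty}^q.
\end{align*}
Hence $\mu\le2^{2p/q}M_p$.

For operators in $S^q$, take finite rank projections $P_N$ increasing to the identity. The compressions $P_NX_iP_N$ preserve centring and converge to $X_i$ in $S^q$. The quantity $\sqrt n\norm\sigma_{S^q}$ is the $S^q$ norm of the column with entries $X_1,\dots,X_n$. Both sides of (b) and (c) therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
Theorem~\ref{thm:nc}(b) with $q=2p$ states that $\E\tr Y^{2p}\le\E\tr(R\sigma)^{2p}$. The odd moments vanish by symmetry, so summing the exponential series proves the first claim. The bounds for finite $q$ follow from parts (b) and (c). For the operator norm, use
\[
\E\norm Y_{S^\infty}^{2p}\le\E\tr Y^{2p}\le M_p\tr\sigma^{2p}\le M_p\norm\sigma_{S^2}^2\norm\sigma_{S^\infty}^{2p-2}.\qedhere
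\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Appendix~\ref{app:ineq} covers the cube as well as the slice. The preceding proofs therefore apply without change.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Since $\Psi(r)r^{2p}\le M_p$ for all $p\ge0$, we have $\Psi(r)\cosh(\lambda r)\le\E\cosh(\lambda R)$. By the symmetry of $R$,
\begin{equation}\label{eq:chernoff}
\Psi(r)\le2e^{-\lambda r}\,\E e^{\lambda R}\qquad\text{for every real }\lambda.
\end{equation}

(a) In the orthonormal basis $\sqrt{d_l}\,Q_l(R)$, multiplication by $R$ is a tridiagonal matrix $G$. Its diagonal is zero, and its off-diagonal entries are $b_l=(\beta_{l-1}\gamma_l)^{1/2}$ for $1\le l\le m$. We have $b_l^2=l\,g(m-l+1)/m^2$, where
\[
g(x)=\frac{x^2(m+1+x)}{4x^2-1}=\frac14\Big(m+1+x+\frac1{4x-2}+\frac{m+1/2}{4x^2-1}\Big).
\]
The function $g$ is convex on $[1,m]$. Also $g(1)=(m+2)/3\le m^2/(2m-1)=g(m)$, because $(m-1)(m-2)\ge0$. Hence $b_l^2\le l/(n-1)$. Now $M_p=(G^{2p})_{00}$ is a polynomial in the $b_l$ with nonnegative coefficients. Replacing $G$ by the infinite tridiagonal matrix with off-diagonal entries $\sqrt{l/(n-1)}$ can only increase it. By the Hermite recurrence, the result is the $2p$th moment of $N(0,1/(n-1))$. This proves the moment bound and gives $\E e^{\lambda R}\le\exp\{\lambda^2/(2n-2)\}$. Take $\lambda=(n-1)r$ in \eqref{eq:chernoff}.

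(b) The expansion of $R^p$ in this basis involves only indices $l\le p$. Splitting $G$ into its two off-diagonals gives
\[
M_{p+1}\le4M_p\max_{l\le\min(p+1,m)}b_l^2\le\frac{4(p+1)}{n-1}M_p.
\]
If $p<q/2$, the last expression is at most $r^2M_p$. The terms with $p<q/2$ can thus be dropped from the infimum defining $\Psi(r)$.

(c) Write the condition $\sum_j\veps_j=0$ as a Fourier integral, and use $|\cosh(\lambda+\mathrm i\phi)|^2=\sinh^2\lambda+\cos^2\phi$. With $\omega_j=(2\pi)^{-1}\int_0^{2\pi}\cos^{2j}\phi\,d\phi$, this gives
\[
\E e^{\lambda nR}=\frac1{2\pi\omega_m}\int_0^{2\pi}(\sinh^2\lambda+\cos^2\phi)^m\,d\phi
=\sum_{j=0}^m\binom mj\frac{\omega_{m-j}}{\omega_m}\sinh^{2j}\lambda.
\]
Since $\omega_{j-1}/\omega_j=2j/(2j-1)\le(j+1)/j$, we have $\omega_{m-j}/\omega_m\le(m+1)/(m+1-j)$. The $j$th coefficient is therefore at most $\binom{m+1}j$, and $\E e^{\lambda nR}\le\cosh^{n+2}\lambda$. Apply \eqref{eq:chernoff} and the identity $\sup_\lambda(\lambda x-\log\cosh\lambda)=\Lambda(x)$.

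(d) Write $r=(2j-m)/m$. The law of $J$ is log-concave, so there is a real $\theta$ for which $j$ is a mode of the tilted law $\pi(i)=e^{\theta i}\Prob(J=i)/\E e^{\theta J}$. Taking $\lambda=m\theta/2$ in \eqref{eq:chernoff} gives
\[
\Psi(r)\le\frac{2\,\Prob(J=j)}{\pi(j)}=\frac{\Prob(|R|=r)}{\pi(j)}.
\]
With $P_m$ the Legendre polynomial, $\sum_i\binom mi^2z^i=(1-z)^mP_m\big(\frac{1+z}{1-z}\big)$, and this polynomial has $m$ negative zeros. So $\pi$ is the law of a sum of $m$ independent Bernoulli variables, and its variance is at most $m/4$. Adding an independent uniform variable on $[0,1]$ produces a density bounded by $\pi(j)$, with variance at most $(3m+1)/12$. Among densities bounded by $\pi(j)$, the uniform one has the least variance, namely $1/(12\pi(j)^2)$. Thus $1/\pi(j)\le\sqrt{3m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
The vectors $X_i=(X_i^{ab})_{a<b}$ are centred and span a Euclidean subspace of the Hilbert direct sum. For these data, $T=n\norm Y_{L^2}$ and $\mathcal V=n\norm\sigma_{L^2}^2$. Apply Theorem~\ref{thm:comm} with $q=2$, followed by Proposition~\ref{prop:psi}(a).
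\end{proof}

\end{document}
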